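# The Exact Cut-Norm Rate of Voronoi Szemerédi Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voronoi Szemerédi density estimator (V-SDE) of Imaizumi, Maehara and Yoshida merges histogram bins into Voronoi cells of the Lovász–Szegedy similarity distance. We determine how accurate such partitions can be. For every large $M$, we construct a graph on $M$ vertices in which every Voronoi partition with at most $M/1000$ vertices as centres has cut-norm error $\Omega((\log M)^{-1/4})$. Hence error $\epsilon$ requires $2^{\Theta(\epsilon^{-4})}$ Voronoi cells in the worst case, even with the best centres, while unrestricted partitions need only $2^{\Theta(\epsilon^{-2})}$ parts. For distances based on walks of a fixed length $t\ge2$, measured in $L^2$, or in $L^1$ with $t$ even, the answer is $2^{\Theta(\epsilon^{-2t/(t-1)})}$.

As a consequence, consider $n$ observations from a symmetric density that is bounded by $3$ and constant on a regular grid with $M=\lfloor n^{1/4}\rfloor$ bins per axis. The best V-SDE on that grid with at most $M/1000$ centres has worst-case cut-norm error of order $(\log n)^{-1/4}$.

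## 1 Introduction

A histogram of a non-smooth density need not merge bins that are adjacent. It may instead merge bins in which the density behaves alike. Imaizumi, Maehara and Yoshida [9] built two estimators on this idea, using the weak regularity lemma of graph theory. The first searches over partitions in exponential time. The second, the V-SDE, selects some bins as centres and assigns every bin to its nearest centre in the *similarity distance*. They state the rates $(\log n)^{-1/2}$, up to $\log\log n$ factors, and $(\log n)^{-1/8}$, and they ask for a polynomial-time estimator with the first rate. We ask how much of this gap a better choice of centres can close.

The question needs one correction. The rates in [9] are stated in $L^1$ for all bounded densities, and no estimator has a uniform rate over that class (Section 2.2). The regularity lemma controls the *cut norm*. We therefore use the cut norm and measure the error caused by merging the bins of a given grid.

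What remains is a question about the Voronoi method of Lovász and Szegedy [12, 13]. Their results show that $2^{O(\epsilon^{-4})}$ Voronoi cells suffice for error $\epsilon$. To our knowledge, the best lower bound was $2^{\Omega(\epsilon^{-2})}$, which Conlon and Fox [4] proved for arbitrary partitions. An improvement cannot come from analysing one selection rule, because carefully placed centres might give a good partition without forming a fine net.

Our contributions are the following.

- **The similarity distance.** In the worst case, $2^{\Omega(\epsilon^{-4})}$ cells are necessary, whichever vertices serve as centres. The bound holds for simple graphs, with arbitrary tie-breaking and with small errors in the distances.
- **Longer walks.** The similarity distance compares counts of walks of length two. For a fixed length $t\ge 2$, in $L^2$, or in $L^1$ with $t$ even, we prove matching bounds $2^{\Theta(\epsilon^{-2t/(t-1)})}$. On $M$ vertices and with at most $M/1000$ centres, no length $2\le t\le\sqrt{\log M}$ chosen in advance attains worst-case error $O((\log M)^{-1/2})$.
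- **Density estimation.** For bounded symmetric densities that are constant on a regular $M\times M$ grid, with $n\ge M^3$ and at most $M/1000$ centres, the best worst-case cut-norm error of the V-SDE on that grid has order $(\log M)^{-1/4}$.

## 2 Preliminaries

### 2.1 Notations

Let $I=[0,1]$, and give $[M]=\{1,\dots,M\}$ the uniform probability measure. Logarithms are natural, and $|\cdot|$ denotes Euclidean length.

A *kernel* is a bounded symmetric measurable function $W$ on the square of a probability space. It acts by $(Wg)(x)=\int W(x,y)g(y)\,dy$, and $W^t$ is the kernel of the $t$-th power of this operator. On $[M]$, products, inner products and $L^p$ norms are therefore normalized by $1/M$. We identify a graph with its adjacency matrix, and a matrix with the corresponding step function on $I^2$.

The cut norm is $\|W\|_\square=\sup_{T,T'}|\int_{T\times T'}W|$, so $\|W\|_\square\le\|W\|_1$. Splitting functions into positive and negative parts gives

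$$|\langle g,Wg'\rangle|\le4\|W\|_\square\qquad\text{if }|g|,|g'|\le1.\tag{1}$$

Neither the definition nor (1) requires symmetry.

### 2.2 Density Estimation Problem

We observe independent $X_1,\dots,X_n$ with a symmetric density $f$ on $I^2$. Boundedness of $f$ alone gives no rate.

**Proposition 1.** *For every $n$ and every estimator $\widetilde f$, some symmetric density $f\le2$ satisfies $\Pr(\|\widetilde f-f\|_\square\ge1/32)\ge1/2$.*

This is a cut-norm version of a classical fact. Devroye [6] showed moreover that $L^1$ convergence can be arbitrarily slow at a fixed bounded density. In particular, the $L^1$ rates in Corollary 1 and Theorems 2 and 3 of [9] cannot hold over the class stated there.

We work with the class $\mathcal F_M$ of symmetric densities that are bounded by $3$ and constant on each square of the regular $M\times M$ grid.

### 2.3 Szemerédi Partitions

For a partition $\mathcal P$ of $[M]$, a *$\mathcal P$-step function* is a function that is constant on each product of two parts. Averaging $W$ over these products gives the $\mathcal P$-step function $W_{\mathcal P}$.

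**Lemma (weak regularity [7, 1]).** *For every kernel $W:[M]^2\to[0,1]$ and every $K\ge2$, there is a partition $\mathcal P$ with at most $K$ parts and $\|W-W_{\mathcal P}\|_\square=O((\log K)^{-1/2})$. It can be found in time polynomial in $M$.*

The order $(\log K)^{-1/2}$ is optimal [4].

## 3 Voronoi Szemerédi Density Estimators

### 3.1 Voronoi Partitions

For an integer $t\ge2$ and $p\in\{1,2\}$, define

$$d^W(x,y)=d^W_{t,p}(x,y)=\|W^t(x,\cdot)-W^t(y,\cdot)\|_p .$$

The similarity distance is $d_{2,1}$. The case $p=2$ is a diffusion distance [3] without degree normalization. We call $(t,p)$ *admissible* if $p=2$ or $t$ is even.

Let $S\subseteq[M]$ be nonempty and let $\tau\ge0$. A *$\tau$-Voronoi partition with centres $S$* consists of the fibres of a map $\pi:[M]\to S$ such that

$$d^W(x,\pi(x))\le\min_{y\in S}d^W(x,y)+\tau\qquad\text{for all }x.$$

For $\tau=0$ we speak of a Voronoi partition.

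Given $K\ge2$, the *greedy rule* sets $q=\lfloor(\log K)/t\rfloor$ and scans $[M]$. It keeps an index as a centre if its distance from every earlier centre exceeds $4q^{-(t-1)/2}$. If $q=0$, it keeps a single index.

### 3.2 The Estimators

Let $\widehat f$ be the histogram on the regular $M\times M$ grid, averaged with its transpose. A *Voronoi estimator* selects centres by any rule, forms a Voronoi partition $\mathcal P$ for $d^{\widehat f}_{t,p}$, and returns any $\mathcal P$-step function. The rule may be randomized, data-dependent and computationally unbounded.

For $(t,p)=(2,1)$ and output $\widehat f_{\mathcal P}$, this is the V-SDE with a free choice of centres. We have replaced the random initial intervals of [9] by equal ones, and we have symmetrized the matrix and normalized its products.

## 4 Convergence Analysis

Proofs are given in the appendix.

### 4.1 Lower Bound for Every Choice of Centres

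**Theorem 1.** *There are absolute constants $c>0$ and $M_0$ with the following property. Let $M\ge M_0$, $2\le t\le\sqrt{\log M}$ and $p\in\{1,2\}$. There is a simple graph $G$ on $[M]$, with $\int G\ge1/3$, such that*

$$\|G-h\|_\square\ \ge\ c\,\frac{\max\{(\log M)^{1/(2t)},\sqrt t\}}{\sqrt{\log M}}$$

*for every $(\log M)^{-t}$-Voronoi partition $\mathcal P$ for $d^G_{t,p}$ with at most $M/1000$ centres and every $\mathcal P$-step function $h$.*

We describe the idea for $t=2$. Each vertex has a sign and a direction in dimension $m\asymp\log M$. The signs contribute an eigenvalue of order $\eta$, and the directions contribute $m$ eigenvalues of order $m^{-1/2}$. In the similarity distance, these contributions have sizes $\eta^2$ and $m^{-1/2}$. The directions therefore dominate until $\eta$ reaches order $m^{-1/4}$.

This alone is not enough, because two centres of opposite signs could still separate the signs. We therefore place the two signs on concentric spheres of different radii. In high dimension, most points of *both* spheres prefer every inner centre to every outer centre. So the centres that compete for these points all have the same sign, and the winner depends only on the point's direction. The resulting cells mix the signs and incur error of order $\eta$.

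### 4.2 Matching Upper Bound

**Theorem 2.** *Let $(t,p)$ be admissible, let $K\ge2$, and let $W:[M]^2\to[0,1]$ be a kernel. The greedy rule selects at most $K$ centres, and every Voronoi partition $\mathcal P$ with these centres satisfies*

$$\|W-W_{\mathcal P}\|_\square\le\frac{6\sqrt t\,(\log K)^{1/(2t)}}{\sqrt{\log K}} .$$

Let $K_{t,p}(\epsilon)$ be the least $K$ such that every simple graph $G$ has a Voronoi partition for $d^G_{t,p}$ with at most $K$ centres and $\|G-G_{\mathcal P}\|_\square\le\epsilon$. Theorem 2 bounds this number from above. For a lower bound, apply Theorem 1 with the largest $M$ satisfying $c(\log M)^{-(t-1)/(2t)}>\epsilon$.

**Corollary 1.** *For fixed admissible $(t,p)$ and $\epsilon\to0$,*

$$K_{t,p}(\epsilon)=2^{\Theta(\epsilon^{-2t/(t-1)})}.$$

*In particular, $K_{2,1}(\epsilon)=2^{\Theta(\epsilon^{-4})}$.*

### 4.3 Convergence Rate of the V-SDE

**Theorem 3.** *Fix an admissible $(t,p)$. Let $M$ be sufficiently large in terms of $t$, and let $n\ge M^3$.*

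1. *There is $f\in\mathcal F_M$ for which, with probability at least $1-1/M$, every Voronoi estimator with at most $M/1000$ centres has cut-norm error at least $c(\log M)^{-(t-1)/(2t)}$.*
2. *Let $f\in\mathcal F_M$ and $K\ge2$. With probability at least $1-1/M$, the greedy rule applied to $\widehat f/4$ selects at most $K$ centres, and*
$$\|\widehat f_{\mathcal P}-f\|_\square\le M^{-1/3}+24\sqrt t\,(\log K)^{-(t-1)/(2t)}.$$

Take $M=\lfloor n^{1/4}\rfloor$, which is the grid size of [9] up to logarithmic factors, and $K=\lfloor M/1000\rfloor$. The best worst-case rate in the similarity distance is then $\Theta((\log n)^{-1/4})$. Applying the weak regularity lemma to $\widehat f/4$ instead gives $O((\log n)^{-1/2})$ in polynomial time with the same number of parts. The loss thus comes from the nearest-centre assignment, and extra computation cannot remove it.

### 4.4 Discussions

**Two parts can beat $M/1000$ cells.** For $t=2$, the graph in Theorem 1 can be chosen within cut norm $O((\log M)^{-1/2})$ of a step function with two parts (Appendix A.5).

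**Growing walk lengths.** The numerator in Theorem 1 is always at least $\sqrt{\log\log M/\log\log\log M}$. Indeed, if $t\le\log\log M/\log\log\log M$, then $(\log M)^{1/(2t)}\ge\sqrt{\log\log M}$. Conversely, $t=2\lceil\log\log K\rceil$ in Theorem 2 gives error $O(\sqrt{\log\log K/\log K})$. So for $K=\lfloor M/1000\rfloor$, the best length $t\le\sqrt{\log M}$ loses a factor $(\log\log M)^{1/2+o(1)}$ relative to $(\log M)^{-1/2}$.

**Scope.** Centres are vertices, as in [9, 13], and the hard graph depends on $t$. For odd $t$ and $p=1$ we prove only the lower bound. On $\mathcal F_M$ with $n\ge M^3$, the unmerged histogram already has error at most $M^{-1/3}$ with high probability. The logarithmic rates measure the cost of merging its bins.

## 5 Comparison with Related Work

Lovász and Szegedy introduced the similarity distance in [12]. In [13, Section 5.2] they prove that a partition with error $\epsilon$ yields an average $4\epsilon$-net of the same size, and that the Voronoi cells of an average $\epsilon$-net have error at most $8\sqrt\epsilon$. With [7], this already gives the order in Theorem 2 for $(t,p)=(2,1)$. Our upper bound extends their argument by a standard volume estimate. The main new result is Theorem 1.

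| Partitions | Earlier bounds on $\log K(\epsilon)$ | This paper |
|---|---|---|
| Unrestricted | $\Theta(\epsilon^{-2})$ [7, 4] | |
| Voronoi, similarity distance | $\Omega(\epsilon^{-2})$ [4], $O(\epsilon^{-4})$ [13] | $\Theta(\epsilon^{-4})$ |
| Voronoi, fixed admissible $(t,p)$ | $\Omega(\epsilon^{-2})$ [4] | $\Theta(\epsilon^{-2t/(t-1)})$ |

Table 1: The worst-case number $K(\epsilon)$ of parts needed for cut-norm error $\epsilon$.

Our construction starts from the hemisphere kernel used in [12, 13]. The tendency of central points to be nearest neighbours of most other points is known as *hubness* [14]. Har-Peled et al. [8] and Conroy et al. [5] use orthogonal vectors of unequal lengths to force unbalanced Voronoi cells. Those results concern cell sizes for point sets. Here the distance is generated by the graph being approximated, and the obstruction must withstand exponentially many centres in the dimension. Lemma 2 below is an elementary relative of anti-concentration bounds for Gaussian maxima [2].

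Klopp and Verzelen [10] determine minimax cut-distance rates for graphon estimation. Their lower bounds apply to all estimators, so they do not distinguish Voronoi partitions from other partitions.

## 6 Conclusion

Voronoi partitions in the similarity distance need $2^{\Theta(\epsilon^{-4})}$ cells in the worst case. For the V-SDE on a regular grid, in the setting of Theorem 3, the best cut-norm exponent is therefore $1/4$. A fixed admissible walk length $t$ changes the exponent to $1/2-1/(2t)$.

Two questions remain open. One is the exponent for odd $t$ and $p=1$. The other is the gap, for growing $t$, between the maximum in Theorem 1 and the product in Theorem 2.

# Appendix

## A Proof of Theorem 1

Write $\Lambda=\log M$. Throughout, $M$ exceeds an absolute constant, and all estimates are uniform in $2\le t\le\sqrt\Lambda$.

### A.1 A Kernel on Two Spheres

Give $J=\mathbb S^{m-1}\times\{\pm1\}$ the uniform measure, where $m\ge5$. A point $(u,\sigma)$ has *direction* $u$ and *sign* $\sigma$. For $r_+=1$, $r_-\in\{1/2,1\}$ and $0<\eta\le1$, define

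$$W\big((u,\sigma),(v,\sigma')\big)=\frac12+\frac{r_\sigma r_{\sigma'}}4\operatorname{sgn}\langle u,v\rangle+\frac\eta4\sigma\sigma'\ \in[0,1].\tag{2}$$

Let $(z,\omega)$ be uniform on $J$. We use the standard facts that $\mathbb Ez_1^2=1/m$, $\mathbb Ez_1^4\le3/m^2$ and $\Pr(|z_1|>\theta)\le2e^{-m\theta^2/2}$, and that the density of $z_1$ at $\theta$ is at most $\sqrt m(1-\theta^2)^{(m-3)/2}$. By Hölder's inequality,

$$\lambda:=\mathbb E|z_1|\in[(3m)^{-1/2},m^{-1/2}].$$

Put

$$R=\frac{r_+^2+r_-^2}2,\qquad\alpha=4^{-t}R^{t-1}\lambda^t\sqrt m,\qquad s=\frac{2(\eta/4)^t}\alpha,\qquad\beta=4\Big(\frac5m\Big)^{t-1}.$$

Finally, let $Z=r_\omega\sqrt m\,z_1$, $\kappa=\|Z\|_p\ge1/4$ and $\Psi(\ell,b)=\|\ell Z+b\|_p$.

**Lemma 1.** *For $x=(u,\sigma)$ and $y=(v,\sigma')$,*

$$\Big|\alpha^{-1}d^W(x,y)-\Psi\big(|r_\sigma u-r_{\sigma'}v|,\ s\mathbb 1_{\sigma\ne\sigma'}\big)\Big|\le\beta.\tag{3}$$

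*Moreover, for $\ell>0$ and $b\ge0$:*

*(a) $\kappa\ell\le\Psi(\ell,b)\le\kappa\ell+b$.*

*(b) If $\ell'\ge\ell\ge8b$, then $\Psi(\ell',b)-\Psi(\ell,b)\ge(\ell'-\ell)/8$.*

*(c) If $r_-=1$, then $\Psi(\ell,b)\le\kappa\ell+2b^2/\ell$.*

*Proof.* Let $k(u,v)=\operatorname{sgn}\langle u,v\rangle$. By the Funk–Hecke theorem, $k$ acts as a scalar $\lambda_j$ on the space $H_j$ of spherical harmonics of degree $j$. We have $\lambda_j=0$ for even $j$, $\lambda_1=\lambda$, and $\sum_j\lambda_j^2\dim H_j=\|k\|_2^2=1$. For $j\ge3$,

$$\dim H_j\ge\dim H_3=m(m-1)(m+4)/6\ge m^3/6.$$

Hence $k_\perp=k-\lambda m\langle u,v\rangle$ has operator norm at most $\sqrt6\,m^{-3/2}$. Each row of $k_\perp$ is an orthogonal projection of a row of $k$, so it has $L^2$ norm at most $1$. Therefore

$$k^t(u,z)=\lambda^tm\langle u,z\rangle+k_\perp^t(u,z),\qquad\|k_\perp^t(u,\cdot)\|_2\le(\sqrt6\,m^{-3/2})^{t-1}.$$

The three summands in (2) have orthogonal ranges, so

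$$W^t(x,(z,\omega))=2^{-t}+4^{-t}R^{t-1}r_\sigma r_\omega k^t(u,z)+(\eta/4)^t\sigma\omega.$$

Thus $\alpha^{-1}\big(W^t(x,(z,\omega))-W^t(y,(z,\omega))\big)$ equals

$$r_\omega\sqrt m\,\langle r_\sigma u-r_{\sigma'}v,z\rangle+\tfrac s2(\sigma-\sigma')\omega$$

plus a remainder whose $L^2$ norm is at most

$$\frac{2(\sqrt6\,m^{-3/2})^{t-1}}{\lambda^t\sqrt m}\le2\sqrt3\Big(\frac{\sqrt{18}}m\Big)^{t-1}\le\beta.$$

Given $\omega$, the first term is symmetric, so the sign of the second term does not affect the $L^p$ norm. Rotation invariance now gives (3).

Part (a) follows from the triangle inequality and $\|\ell Z+b\|_p=\|\ell Z-b\|_p$.

For (b), the function $\Psi(\cdot,b)$ is convex and $\Psi(0,b)=b$. Its slope beyond $\ell$ is therefore at least $(\kappa\ell-b)/\ell\ge1/8$.

For (c) with $p=2$, use $\kappa=1$ and $\Psi=\sqrt{\ell^2+b^2}$. For $p=1$, symmetry gives

$$\Psi(\ell,b)=\mathbb E\max(\ell|Z|,b)\le\kappa\ell+b\Pr(|Z|\le b/\ell),$$

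and the density of $Z$ is at most $1$. ∎

### A.2 Most Directions Have a Clear Winner

**Lemma 2.** *Let $V\subset\mathbb S^{m-1}$ be a nonempty set of at most $M$ points with pairwise distances at least $\rho>0$. Put*

$$Q=\min\{\sqrt{2\Lambda},\sqrt m\},\qquad\gamma=\frac{\rho^2}{40Q\sqrt m}.$$

*For uniform $u$, with probability at least $0.85$, some $v\in V$ satisfies $\langle u,v\rangle\ge\langle u,v'\rangle+\gamma$ for all $v'\in V\setminus\{v\}$.*

*Proof.* Write $u=\zeta/|\zeta|$ with $\zeta$ standard Gaussian. Let $C_v$ be the set on which $v$ is the unique maximizer of $\langle\zeta,\cdot\rangle$ over $V$. These sets partition $\mathbb R^m$ up to a null set.

Let $\theta=1/(10Q)$. Since $\langle v,v-v'\rangle\ge\rho^2/2$, the translate $C_v+\theta v$ lies in $C_v$, and on it $v$ wins by at least $\theta\rho^2/2$. A change of variables, Jensen's inequality and the bound $\mathbb E\max_v\langle\zeta,v\rangle\le Q$ give

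$$\sum_v\Pr(\zeta\in C_v+\theta v)=\mathbb E\exp\Big(-\theta\max_v\langle\zeta,v\rangle-\frac{\theta^2}2\Big)\ge e^{-0.105}>0.9.$$

By Chebyshev's inequality, $\Pr(|\zeta|>2\sqrt m)\le2/(9m)<0.05$. Dividing the margin by $|\zeta|$ proves the claim. ∎

### A.3 The Nearest Centre Ignores the Sign

Set $A=10^{11}$. We use two choices of parameters.

| Case | $r_-$ | $m$ | $\rho$ | $\eta$ | Resulting $s$ |
|---|---|---|---|---|---|
| I | $1/2$ | $\lceil A\Lambda\rceil$ | $1$ | $R\lambda m^{1/(2t)}/12$ | $2R\cdot12^{-t}\le1/64$ |
| II, for $t\ge13$ | $1$ | $\lceil A\Lambda/t\rceil$ | $2^{-t}$ | $\lambda/4$ | $2\cdot4^{-t}/\sqrt m$ |

Up to absolute constants, $\eta$ is at least $\Lambda^{-1/2+1/(2t)}$ in Case I and at least $\sqrt{t/\Lambda}$ in Case II. For $t\le12$ we have $\sqrt t\le4\Lambda^{1/(2t)}$. It therefore suffices to prove the lower bound $\eta/200$ in each case.

With $\gamma$ as in Lemma 2, both cases satisfy

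$$\frac{4^{-t}}{40m}\le\gamma\le1,\qquad\beta\le\frac\gamma{256}.\tag{4}$$

For the last inequality, Case I has $\gamma\ge\sqrt{A/2}/(40m)\ge5120/m$ and $\beta\le20/m$. Case II has $\beta/\gamma\le12800(20/m)^{t-2}$ and $m\ge A$.

Call two directions $u,v$ *far* if $|\langle u,v\rangle|\le1/12$ in Case I, and if $|u-v|\ge\rho$ in Case II. Far directions are at distance at least $\rho$ in both cases. For fixed $v$ and uniform $u$,

$$\Pr(u\text{ and }v\text{ are not far})\le M^{-3}.\tag{5}$$

Indeed, this probability is at most $2e^{-m/288}$ in Case I. In Case II, the density bound for $z_1$ gives at most $\sqrt m\,\rho^{m-1}\le\sqrt m\,2^{t-A\Lambda}$.

**Lemma 3.** *Let $S\subset J$ be a nonempty set of at most $M$ points with pairwise far directions. There are a set $\Gamma\subseteq\mathbb S^{m-1}$ of measure at least $3/4$ and a measurable map $\phi:\Gamma\to S$ such that*

$$d^W((u,\sigma),y)\ge d^W((u,\sigma),\phi(u))+2\Lambda^{-t}$$

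*for all $u\in\Gamma$, both signs $\sigma$, and all $y\in S\setminus\{\phi(u)\}$.*

*Proof.* In Case I, let $S^*$ consist of the points of $S$ with sign $-1$ if there are any, and let $S^*=S$ otherwise. In Case II, let $S^*=S$.

Let $\Gamma$ be the set of $u$ that are far from every direction in $S$ and satisfy the conclusion of Lemma 2 for the directions of $S^*$. Let $\phi(u)\in S^*$ be the winner. By (5), $\Gamma$ has measure at least $0.85-M^{-2}\ge3/4$.

Fix $x=(u,\sigma)$ with $u\in\Gamma$, and fix $y\in S\setminus\{\phi(u)\}$. Let $(\ell,b)$ and $(\ell',b')$ be the arguments of $\Psi$ in (3) for the pairs $(x,\phi(u))$ and $(x,y)$. We claim that

$$\Delta:=\Psi(\ell',b')-\Psi(\ell,b)\ge\gamma/64 .$$

Since $\ell,\ell'\le2$, we have $\ell'-\ell\ge(\ell'^2-\ell^2)/4$ whenever the right side is nonnegative. There are three possibilities.

*Case I, $y\notin S^*$.* Here $\phi(u)$ has radius $1/2$ and $y$ has radius $1$. Since $u$ is far from both directions, $\ell'^2-\ell^2\ge3/4-3/12=1/2$. Lemma 1(a) gives $\Delta\ge\kappa/8-s\ge1/64$.

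*Case I, $y\in S^*$.* The two centres have the same sign $\sigma'$. Thus $b=b'$ and $\ell'^2-\ell^2\ge2r_\sigma r_{\sigma'}\gamma\ge\gamma/2$. Also $\ell^2\ge\frac{11}{12}(r_\sigma^2+r_{\sigma'}^2)\ge1/4$, so $\ell\ge8b$. Lemma 1(b) gives $\Delta\ge\gamma/64$.

*Case II.* Here $\ell'^2-\ell^2\ge2\gamma$ and $\ell\ge\rho$. By Lemma 1(a), Lemma 1(c), (4) and $t\ge13$,

$$\Delta\ge\frac\gamma8-\frac{2s^2}\rho=\frac\gamma8-\frac{8^{1-t}}m\ge\gamma\Big(\frac18-320\cdot2^{-t}\Big)\ge\frac\gamma{16}.$$

This proves the claim. By (3) and (4),

$$d^W(x,y)-d^W(x,\phi(u))\ge\alpha(\gamma/64-2\beta)\ge\alpha\gamma/128.$$

Since $m\le2A\Lambda$, this is at least $c_1^t\Lambda^{-(t+1)/2}$ for an absolute $c_1>0$. For large $M$,

$$c_1^t\Lambda^{-(t+1)/2}\ge(c_1\Lambda^{1/4})^t\Lambda^{-t}\ge2\Lambda^{-t}.\qquad∎$$

### A.4 Passing to a Simple Graph

Draw independent uniform points $x_i=(u_i,\sigma_i)\in J$ for $i\in[M]$. Given these points, form $G$ by joining each pair $i<j$ independently with probability $W(x_i,x_j)$. Write $\boldsymbol\sigma=(\sigma_i)_{i\in[M]}$.

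**Lemma 4.** *With probability $1-o(1)$, we have $\int G\ge1/3$ and, for all $i,j$,*

$$|d^G(i,j)-d^W(x_i,x_j)|\le M^{-1/5},\qquad|(G\boldsymbol\sigma)(i)-\eta\sigma_i/4|\le M^{-1/5}.$$

*Proof.* Let $W_l$ be the matrix with entries $W^l(x_i,x_j)$, and put $\delta=M^{-9/20}$. Consider the following averages over an index $y\in[M]$.

| Average | Target |
|---|---|
| $(GW_l)(i,j)$, for $2\le l<t$ | $W_{l+1}(i,j)$ |
| $G^2(i,j)$, for $i\ne j$ | $W_2(i,j)$ |
| $\lVert W_t(i,\cdot)-W_t(j,\cdot)\rVert_p^p$ | $d^W(x_i,x_j)^p$ |
| $(G\boldsymbol\sigma)(i)$ | $\eta\sigma_i/4$ |
| $(G\mathbf 1)(i)$ | $1/2$ |

Given $x_i$ and $x_j$, the terms with $y\notin\{i,j\}$ are independent, lie in $[-1,1]$, and have the target as their mean. By Hoeffding's inequality, each average is within $\delta$ of its target except with probability $\exp(-\Omega(M^{1/10}))$. There are $O(tM^2)$ averages, so all these bounds hold with probability $1-o(1)$. Assume that they do.

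Each column of $G^2-W_2$ has $L^2$ norm at most $\delta+M^{-1/2}\le2\delta$. The operator $G$ is a contraction on $L^2$, and

$$G^{l+1}-W_{l+1}=G(G^l-W_l)+(GW_l-W_{l+1}).$$

By induction, each column of the symmetric matrix $G^t-W_t$ has norm at most $t\delta$. The error in the distances is therefore at most $2t\delta+\delta^{1/p}\le M^{-1/5}$. ∎

### A.5 Completion of the Proof

Fix a nonempty $S\subseteq[M]$ with $|S|\le M/1000$. Condition on the points indexed by $S$, and suppose that their directions are pairwise far. Lemma 3 provides $\Gamma$ and $\phi$.

Each vertex outside $S$ independently has its direction in $\Gamma$ with probability at least $3/4$. By Hoeffding's inequality, at least $M/2$ vertices outside $S$ do so, except with probability $e^{-M/40}$. Group these vertices by the value of $\phi(u_i)$, and pair them within each group in order of their indices. At most $|S|$ vertices are left over, so there are at least $M/5$ disjoint pairs.

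The pairing does not depend on the signs of the vertices outside $S$. Each pair therefore has opposite signs independently with probability $1/2$. Except with a further probability $e^{-M/40}$, at least $M/20$ pairs have opposite signs.

There are at most $(1000e)^{M/1000}\le e^{M/80}$ choices of $S$. By (5), all $M$ directions are pairwise far with probability at least $1-1/M$. Hence, with probability $1-o(1)$, the conclusions of Lemma 4 hold and *every* $S$ has at least $M/20$ such pairs. Fix an outcome with these properties.

Let $\mathcal P$ be a $\Lambda^{-t}$-Voronoi partition for $d^G$ with centres $S$. Since $t\le\sqrt\Lambda$, we have $\Lambda^{-t}>2M^{-1/5}$. By Lemmas 3 and 4, a paired vertex $i$ is closer to the centre $\phi(u_i)$ than to any other centre by more than $\Lambda^{-t}$. Thus both vertices of each pair lie in the same cell.

Set $g(i)=\sigma_i$ on the pairs with opposite signs, and $g(i)=0$ elsewhere. Then $g$ sums to zero on every cell, so $\langle g,h\boldsymbol\sigma\rangle=0$ for every $\mathcal P$-step function $h$. The support of $g$ has at least $M/10$ vertices. By (1) and Lemma 4,

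$$4\|G-h\|_\square\ge\langle g,G\boldsymbol\sigma\rangle\ge\frac1{10}\Big(\frac\eta4-M^{-1/5}\Big)\ge\frac\eta{50}.$$

This proves Theorem 1. ∎

We also justify the two-part approximation in Section 4.4. The middle term of (2) has operator norm, and hence cut norm, at most $m^{-1/2}$. The first sampling lemma [11, Lemma 10.6] states that sampling $M$ points increases the cut norm of a kernel bounded by $1$ by at most $8M^{-1/4}$, with probability $1-o(1)$. Drawing the edges adds $O(M^{-1/2})$, by Hoeffding's inequality and a union bound over $4^M$ rectangles. So in Case I, with probability $1-o(1)$, the graph $G$ is within $O(\Lambda^{-1/2})$ of $\frac12+\frac\eta4\sigma_i\sigma_j$.

## B Proof of Theorem 2

If $q=0$, the asserted bound exceeds $1$. Assume that $q\ge1$, and put $a=q^{-(t-1)/2}$.

**Number of centres.** Order the eigenvalues $\mu_i$ of $W$ by decreasing modulus. Since $\sum_i\mu_i^2\le1$, we have $\mu_i^2\le1/i$. Also $W^t(x,\cdot)=W^{t-1}W(x,\cdot)$ and $\|W(x,\cdot)\|_2\le1$. The coordinates $w_i$ of $W^t(x,\cdot)$ in an orthonormal eigenbasis therefore satisfy

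$$\sum_ii^{t-1}w_i^2\le1.$$

We pad these coordinates with zeros if $q>M$.

The coordinates beyond $q$ have norm at most $a$. The first $q$ coordinates lie in the ellipsoid $E$ with semiaxes $i^{-(t-1)/2}\ge a$. The rows of the greedy centres are more than $4a$ apart in $L^p$, and hence in $L^2$. Their first $q$ coordinates are thus more than $2a$ apart. The balls of radius $a$ around these points are disjoint and lie in $2E$. Comparing volumes bounds the number of centres by

$$2^q\Big(\frac{q^q}{q!}\Big)^{(t-1)/2}\le2^qe^{q(t-1)/2}\le e^{qt}\le K.$$

**Error.** By construction, $d^W(x,\pi(x))\le4a$ for every $x$. Let $P$ be the operator that averages over the cells. For $T\subseteq[M]$, put $g=g_T=\mathbb 1_T-P\mathbb 1_T$. Then $|g|\le1$ and $g$ has mean zero on each cell. Hence

$$W^tg=\frac1M\sum_xg(x)\big(W^t(x,\cdot)-W^t(\pi(x),\cdot)\big),$$

which gives $\|W^tg\|_p\le4a$.

Let $\nu$ be the spectral measure of $g$ with respect to $W$. Its total mass is $\|g\|_2^2\le1$. If $p=2$, then $\int\mu^{2t}d\nu\le(4a)^2$. If $p=1$ and $t$ is even, then $\int|\mu|^td\nu=\langle g,W^tg\rangle\le4a$. In both cases, Hölder's inequality gives

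$$\|Wg\|_2^2=\int\mu^2\,d\nu\le(4a)^{2/t}.$$

Since $W_{\mathcal P}=PWP$,

$$\langle\mathbb 1_T,(W-W_{\mathcal P})\mathbb 1_{T'}\rangle=\langle Wg_T,\mathbb 1_{T'}\rangle+\langle P\mathbb 1_T,Wg_{T'}\rangle.$$

Consequently $\|W-W_{\mathcal P}\|_\square\le2(4a)^{1/t}\le4q^{-(t-1)/(2t)}$. The bound $q\ge(\log K)/(2t)$ completes the proof. ∎

## C Proof of Theorem 3

Before symmetrization, each histogram entry is an average of $n$ independent variables in $[0,M^2]$ with variance at most $3M^2$. For $n\ge M^3$, Bernstein's inequality gives

$$\Pr\big(\|\widehat f-f\|_\infty>M^{-1/3}\big)\le2M^2e^{-M^{1/3}/7}\le1/M.$$

Work on the complementary event, on which $0\le\widehat f\le4$. Scaling a kernel does not change its Voronoi partitions, so Part 2 follows from Theorem 2 applied to $\widehat f/4$.

For Part 1, take $G$ from Theorem 1. Put $\bar G=\int G\in[1/3,1]$ and $f=G/\bar G\in\mathcal F_M$. A telescoping sum gives

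$$\|\widehat f^{\,t}-f^t\|_\infty\le t4^{t-1}M^{-1/3}.$$

Every Voronoi partition for $d^{\widehat f}$ is therefore a $\tau$-Voronoi partition for $d^f$, with $\tau=t4^tM^{-1/3}\le(\log M)^{-t}$. Since $d^G=\bar G^{\,t}d^f$ and $\bar G\le1$, it is also a $\tau$-Voronoi partition for $d^G$. For every step function $h$ on this partition, Theorem 1 gives

$$\|f-h\|_\square\ge\|G-\bar Gh\|_\square\ge c(\log M)^{-(t-1)/(2t)}.\qquad∎$$

## D Proof of Proposition 1

Let $a=\mathbb 1_{[0,1/4)}-\mathbb 1_{[1/4,1/2)}$. Let $\xi$ vanish on $[0,1/2)$ and take independent uniform signs on $2n$ equal subintervals of $[1/2,1]$. Then

$$f_\xi(x,y)=1+a(x)\xi(y)+\xi(x)a(y)$$

is a symmetric density bounded by $2$. Draw the sample $X$ from $f_\xi$.

The likelihood of each observation involves at most one sign. Obtain $\xi'$ from $\xi$ by reversing all signs that are involved in no observation. The reversed intervals have total length at least $1/4$, and $(\xi',X)$ has the same law as $(\xi,X)$. Moreover,

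$$\langle a,(f_\xi-f_{\xi'})\xi\rangle=\|a\|_2^2\,\langle\xi-\xi',\xi\rangle\ge1/4.$$

By (1), $\|f_\xi-f_{\xi'}\|_\square\ge1/16$. Every estimate is therefore at distance at least $1/32$ from $f_\xi$ or from $f_{\xi'}$. These two events have the same probability, so each has probability at least $1/2$. Averaging over $\xi$ yields a fixed density with the stated property. ∎
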